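# A direct proof of the Gfrerer–Outrata criterion for the Aubin property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer and Outrata found a sufficient condition for the Aubin property of the solution map of $0\in M(p,x)$, where $M$ is a closed-graph multifunction between Euclidean spaces. It requires metric subregularity of $M$, solvability of the linearized inclusion, and a coderivative condition in the nonzero critical directions. We prove their theorem under the same assumptions by minimizing an explicit penalty function over the graph of $M$. The proof needs only compactness and Fermat's rule for differentiable functions. It does not use the Mordukhovich criterion, Ekeland's principle or any calculus of normal cones.

**Key words.** implicit multifunction, Aubin property, directional limiting coderivative, penalty function

## Problem formulation

Let $M:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^l$ have closed graph, put

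$$S(p):=\{x\in\mathbb R^m\mid 0\in M(p,x)\},\tag{1}$$

and fix a reference point $(\bar p,\bar x)\in\operatorname{gph}S$. The model includes constraint systems, $M(p,x)=G(p,x)+\Lambda$, and variational systems, $M(p,x)=H(p,x)+Q(x)$.

The main result of Gfrerer and Outrata's talk [GO16a, Theorem 2], published as [GO16b, Theorem 4.4], gives the Aubin property of $S$ together with a formula for its graphical derivative. It is Theorem 1 below. The purpose of this note is to give it a short, self-contained proof. The note is arranged as follows:

(i) Cones, derivatives and Fermat's rule;
(ii) Stability notions;
(iii) Existing proofs;
(iv) The criterion and its direct proof;
(v) The variant without a subregularity assumption;
(vi) Conclusion.

## Ad (i) Cones, derivatives and Fermat's rule

All norms are Euclidean, $\mathbb B$ is the closed unit ball, and $d(z,A)$ is the distance from $z$ to $A$, with $d(z,\emptyset)=\infty$.

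**Definition.** Let $A$ be a closed set and $\bar z\in A$.

- The *tangent cone* $T_A(\bar z)$ consists of all $h$ for which there are $t_k\searrow0$ and $h_k\to h$ with $\bar z+t_kh_k\in A$.
- The *regular normal cone* is $\widehat N_A(\bar z):=\{\xi\mid\langle\xi,h\rangle\le0\text{ for all }h\in T_A(\bar z)\}$.
- The *directional limiting normal cone* $N_A(\bar z;h)$ consists of all limits of vectors $\xi_k\in\widehat N_A(\bar z+t_kh_k)$, where $t_k\searrow0$, $h_k\to h$ and $\bar z+t_kh_k\in A$. For $h=0$ it is the *limiting normal cone* $N_A(\bar z)$.

**Definition.** Let $F$ have closed graph and let $\bar y\in F(\bar z)$. The *graphical derivative* and the *directional limiting coderivative* of $F$ are given by

$$
\begin{aligned}
e\in DF(\bar z,\bar y)(w)&\iff(w,e)\in T_{\operatorname{gph}F}(\bar z,\bar y),\\
z^*\in D^*F((\bar z,\bar y);(w,e))(y^*)&\iff(z^*,-y^*)\in N_{\operatorname{gph}F}((\bar z,\bar y);(w,e)).
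\end{aligned}
$$

**Fermat's rule.** If $\bar z$ minimizes $\varphi$ over $A$ and $\varphi$ is differentiable at $\bar z$, then

$$-\nabla\varphi(\bar z)\in\widehat N_A(\bar z).\tag{2}$$

To see this, take $h\in T_A(\bar z)$ with sequences $t_k,h_k$ as above, divide $\varphi(\bar z+t_kh_k)-\varphi(\bar z)\ge0$ by $t_k$, and pass to the limit.

## Ad (ii) Stability notions

1) $S$ has the *Aubin property* around $(\bar p,\bar x)$ if, for some $L>0$ and some neighborhoods $V$ of $\bar p$ and $U$ of $\bar x$,
$$S(p')\cap U\subset S(p)+L\|p'-p\|\mathbb B\quad\text{for all }p,p'\in V.$$

2) $S$ is *isolatedly calm* at $(\bar p,\bar x)$ if, for some $L>0$, all $(p,x)\in\operatorname{gph}S$ near $(\bar p,\bar x)$ satisfy $\|x-\bar x\|\le L\|p-\bar p\|$.

3) $M$ is *metrically subregular* at $(\bar p,\bar x,0)$ if, for some $\kappa>0$, all $z$ near $(\bar p,\bar x)$ satisfy $d(z,M^{-1}(0))\le\kappa\,d(0,M(z))$.

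## Ad (iii) Existing proofs

The argument in [GO16b, Section 4] works with normals to $\operatorname{gph}S$. Its shortest form known to us uses the later calculus of [BGO19] and has three parts.

1) By the Mordukhovich criterion [RW98, Theorem 9.40], it suffices to show that $(q^*,0)\in N_{\operatorname{gph}S}(\bar p,\bar x)$ implies $q^*=0$.

2) Such a normal is either regular or a directional limiting normal in a nonzero direction [BGO19, Lemma 2.1]. In the regular case, solvability of the linearized inclusion gives $q^*=0$.

3) In the directional case, the pre-image rule [BGO19, Theorem 3.1] lifts the normal to $\operatorname{gph}M$, where the coderivative condition applies.

A counterpart of the theorem for restricted parameters is derived in [BGO20, Section 3] by way of Robinson stability.

## Ad (iii) Discussion

The work in this derivation lies in the theorems quoted in 1) and 3). The Mordukhovich criterion needs a variational argument of its own, commonly based on Ekeland's principle. The pre-image rule is proved by nonsmooth exact penalization and fuzzy optimality conditions, whose errors must be controlled so that the direction survives in the limit.

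We avoid both theorems and construct the required normal to $\operatorname{gph}M$ directly from a failure of the Aubin property. Several ingredients are borrowed:

- Minimizing a residual plus a small multiple of a distance is standard in regularity theory [I16].
- Obtaining multipliers from a quadratic penalty is classical; see [McS73] and the proof of [RW98, Theorem 6.14].
- Comparison with a nearest feasible point is Clarke's exact penalty argument [C83, Proposition 2.4.3].
- Penalty terms with a vanishing denominator occur in [DG89] and [HN03]. Those of [HN03], where the denominator is an additional variable, are studied under metric subregularity in [D16].
- The short argument for the derivative formula is the usual one, cf. [GO16b, Proposition 4.1]. Solvability of the linearized inclusion plays the same role as in 2).

What we have not found in earlier work is the choice of denominator in (8) below. It forces the minimizers to approach the reference point along a critical direction, and it makes the penalty function differentiable at these minimizers.

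## Ad (iv) The criterion and its direct proof

Call $(v,u)\in\mathbb R^n\times\mathbb R^m$ *critical* if $0\in DM(\bar p,\bar x,0)(v,u)$.

**Theorem 1** ([GO16a, Theorem 2])**.** *Suppose that*

- **(A1)** *$M$ is metrically subregular at $(\bar p,\bar x,0)$;*
- **(A2)** *for each $v\in\mathbb R^n$ there is $u\in\mathbb R^m$ such that $(v,u)$ is critical;*
- **(A3)** *for each nonzero critical $(v,u)$,*
$$(q^*,0)\in D^*M((\bar p,\bar x,0);(v,u,0))(b^*)\ \Rightarrow\ q^*=0.\tag{3}$$

*Then $S$ has the Aubin property around $(\bar p,\bar x)$, and*

$$DS(\bar p,\bar x)(v)=\{u\mid0\in DM(\bar p,\bar x,0)(v,u)\}\quad\text{for all }v\in\mathbb R^n.\tag{4}$$

**Proof.** After a translation, $(\bar p,\bar x)=0$. Write $z=(p,x)$ and $\Sigma:=\operatorname{gph}S=M^{-1}(0)$. The set $\Sigma$ is closed and contains $0$. By (A1),

$$d(z,\Sigma)\le\kappa\|y\|\quad\text{for all }(z,y)\in\operatorname{gph}M\text{ with }z\text{ near }0.\tag{5}$$

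*The derivative formula.* The inclusion "$\subset$" in (4) holds because $\Sigma\times\{0\}\subset\operatorname{gph}M$. Conversely, let $w$ be critical, so that $t_k(w_k,e_k)\in\operatorname{gph}M$ for some $t_k\searrow0$ and $(w_k,e_k)\to(w,0)$. By (5), $d(t_kw_k,\Sigma)\le\kappa t_k\|e_k\|=o(t_k)$. Hence $w\in T_\Sigma(0)$, which proves (4).

*The penalty function.* Suppose that the Aubin property fails. Then for every $k\ge1$ there are $a_k,a_k'\in\mathbb R^n$ and $c_k\in S(a_k')$, all of norm at most $k^{-2}$, such that

$$\|x-c_k\|>r_k:=(k+1)\|a_k'-a_k\|\quad\text{for all }x\in S(a_k).\tag{6}$$

Note that $r_k\to0$. Define

$$f_k(z):=\|p-a_k\|+\tfrac1k\|z-(a_k,c_k)\|,\tag{7}$$

$$\varphi_k(z,y):=f_k(z)+\frac{\|y\|^2}{g_k(z)},\qquad g_k(z):=\|z\|\,\|p-a_k\|.\tag{8}$$

Where $g_k(z)=0$, the quotient means $0$ if $y=0$ and $+\infty$ otherwise. It thus equals $\sup_{\varepsilon>0}\|y\|^2/(g_k(z)+\varepsilon)$, so $\varphi_k$ is lower semicontinuous. The sublevel sets of $\varphi_k$ are bounded, since $f_k$ bounds $z$ and the quotient then bounds $y$.

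Therefore $\varphi_k$ attains its minimum over $\operatorname{gph}M$ at some point $(z_k,y_k)$, where $z_k=(p_k,x_k)$. In particular,

$$f_k(z_k)+\frac{\|y_k\|^2}{g_k(z_k)}\le f_k(z)\quad\text{for all }z\in\Sigma.\tag{9}$$

We use (9) three times and then differentiate.

*Step 1: $z_k\to0$ and $p_k\ne a_k$.* For $z=(a_k',c_k)$, the right-hand side of (9) equals $r_k/k$. Hence $\|z_k-(a_k,c_k)\|\le r_k$, and so $z_k\to0$. If $p_k=a_k$, then $g_k(z_k)=0$ and (9) forces $y_k=0$. This gives $x_k\in S(a_k)$ with $\|x_k-c_k\|\le r_k$, contrary to (6).

Thus $f_k$ is differentiable at $z_k$, and $\nabla f_k(z_k)$ lies within $1/k$ of $\big((p_k-a_k)/\|p_k-a_k\|,\,0\big)$. Along a subsequence,

$$-\nabla f_k(z_k)\to(q^*,0),\qquad\|q^*\|=1.\tag{10}$$

*Step 2: $z_k\ne0$ for large $k$.* By (A2) and (4), there is $\hat u$ with $(q^*,\hat u)\in T_\Sigma(0)$. Whenever $z_k=0$, inequality (9) shows that $0$ minimizes $f_k$ over $\Sigma$, and (2) gives

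$$\langle-\nabla f_k(z_k),(q^*,\hat u)\rangle\le0.$$

By (10), however, this inner product tends to $1$. So for large $k$ we have $z_k\neq0$ and $g_k(z_k)>0$.

*Step 3: a critical direction and a multiplier.* In (9), let $z$ be a point of $\Sigma$ nearest to $z_k$. Since $f_k$ is Lipschitz with constant $2$, (5) gives, for large $k$,

$$\frac{\|y_k\|^2}{g_k(z_k)}\le2\,d(z_k,\Sigma)\le2\kappa\|y_k\|,\qquad\text{hence}\qquad\|y_k\|\le2\kappa\,g_k(z_k).$$

Consequently $b_k^*:=2y_k/g_k(z_k)$ is bounded, and $\|y_k\|/\|z_k\|\le2\kappa\|p_k-a_k\|\to0$. Along a further subsequence,

$$\|z_k\|\searrow0,\qquad b_k^*\to b^*,\qquad\frac{(z_k,y_k)}{\|z_k\|}\to(v,u,0),\qquad\|(v,u)\|=1.\tag{11}$$

In particular, $(v,u)$ is a nonzero critical direction.

*Step 4: the contradiction.* By Steps 1 and 2, $\varphi_k$ is differentiable at $(z_k,y_k)$. Fermat's rule (2) reads

$$\Big(-\nabla f_k(z_k)+\tfrac14\|b_k^*\|^2\,\nabla g_k(z_k),\ -b_k^*\Big)\in\widehat N_{\operatorname{gph}M}(z_k,y_k).$$

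Since $\|\nabla g_k(z_k)\|\le\|p_k-a_k\|+\|z_k\|\to0$, these normals converge to $(q^*,0,-b^*)$. In view of (11),

$$(q^*,0)\in D^*M((\bar p,\bar x,0);(v,u,0))(b^*).$$

As $\|q^*\|=1$, this contradicts (A3). $\square$

**Corollary** ([GO16a])**.** *In the setting of Theorem 1, suppose also that $(0,u)$ is critical only for $u=0$. Then $S$ is isolatedly calm at $(\bar p,\bar x)$.*

**Proof.** Let $(\bar p,\bar x)=0$. If the assertion fails, there are $(p_k,x_k)\in\Sigma$ tending to $0$ with $\|x_k\|>k\|p_k\|$. A subsequence of $(p_k,x_k)/\|x_k\|$ then converges to a critical direction $(0,u)$ with $\|u\|=1$, a contradiction. $\square$

**Remark.** It suffices that $\operatorname{gph}M$ be closed near $(\bar p,\bar x,0)$. Indeed, intersect it with a small closed ball about this point. This leaves $\operatorname{gph}M$, $\Sigma$ and $d(\cdot,\Sigma)$ locally unchanged and can only increase $d(0,M(\cdot))$.

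## Ad (iv) Example

The following example shows why the proof must produce $y_k=o(\|z_k\|)$, which is the purpose of the factor $\|z\|$ in $g_k$.

Let $M(p,x)=\{|x|-|p|\}$ on $\mathbb R\times\mathbb R$ and $(\bar p,\bar x)=0$. Then $S(p)=\{p,-p\}$, and (A1) holds with $\kappa=1$. The critical directions are those with $|u|=|v|$, so (A2) holds. In a conic neighborhood of a nonzero critical direction, $M$ is linear with gradient $(-\operatorname{sgn}v,\operatorname{sgn}u)$. The premise of (3) therefore forces $b^*=0$ and $q^*=0$, and Theorem 1 applies.

On the other hand, $(-1,0,-1)$ is a regular normal to $\operatorname{gph}M$ at $(t,0,-t)$ for every $t>0$. So normals of the form $(q^*,0,-b^*)$ with $q^*\ne0$ occur arbitrarily close to the reference point. These normals do not violate (A3), because they sit at points with $|y|=\|z\|$. $\triangle$

## Ad (v) The variant without a subregularity assumption

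**Theorem 2** ([GO16a, Theorem 3])**.** *Suppose that (A2) holds and that, for each nonzero critical $(v,u)$,*

$$(q^*,0)\in D^*M((\bar p,\bar x,0);(v,u,0))(b^*)\ \Rightarrow\ q^*=0,\ b^*=0.\tag{12}$$

*Then both conclusions of Theorem 1 hold.*

Only (A1) has to be verified. That (12) implies (A1) is due to Gfrerer [G11]; see also [GO16b, Theorem 2.6]. For completeness we prove it with a function of the same type as (7).

**Proof.** Let $(\bar p,\bar x)=0$ and suppose that (A1) fails. Then there are $(z_k',y_k')\in\operatorname{gph}M$ with $z_k'\to0$ and

$$d(z_k',\Sigma)>2r_k,\qquad r_k:=(k+1)\|y_k'\|.$$

Since $0\in\Sigma$, we have $r_k\to0$. Let $(z_k,y_k)$ minimize the continuous coercive function

$$\psi_k(z,y):=\|y\|+\tfrac1k\|(z-z_k',y)\|$$

over $\operatorname{gph}M$. From $\psi_k(z_k,y_k)\le\psi_k(z_k',y_k')=r_k/k$ we obtain $\|z_k-z_k'\|\le r_k$ and $k\|y_k\|\le r_k$. Therefore $z_k\to0$ and

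$$\|z_k\|\ge d(z_k,\Sigma)>r_k\ge k\|y_k\|.$$

In particular $z_k\notin\Sigma$, so $y_k\ne0$. Along a subsequence, $(z_k,y_k)/\|z_k\|\to(v,u,0)$ with $(v,u)$ nonzero and critical, and $y_k/\|y_k\|\to b^*$ with $\|b^*\|=1$.

The function $\psi_k$ is differentiable at $(z_k,y_k)$, with gradient within $1/k$ of $(0,y_k/\|y_k\|)$. Passing to the limit in (2) gives $(0,0)\in D^*M((\bar p,\bar x,0);(v,u,0))(b^*)$, contrary to (12). $\square$

## Ad (vi) Conclusion

1) The Aubin property in Theorem 1 follows from one sequence of minimization problems. The normals that contradict (A3) are ordinary gradients at exact minimizers, so no inner limit or diagonal selection is needed.

2) Each assumption has a visible role. (A1) yields the derivative formula and bounds the multiplier, (A2) keeps the minimizers off the reference point, and (A3) excludes the limit.

3) Gfrerer and Outrata obtain their criteria for constraint and variational systems [GO16a, Theorems 5–7 and 9] by computing the derivatives of $M$ in Theorems 1 and 2. Those computations are independent of the proof given here and apply unchanged.

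## References

[BGO19] Benko, Gfrerer, Outrata: Calculus for directional limiting normal cones and subdifferentials. Set-Valued Var. Anal. 27 (2019), 713–745; arXiv:1712.04704.

[BGO20] Benko, Gfrerer, Outrata: Stability analysis for parameterized variational systems with implicit constraints. Set-Valued Var. Anal. 28 (2020), 167–193; arXiv:1902.07464.

[C83] Clarke: Optimization and Nonsmooth Analysis. Wiley 1983.

[DG89] Di Pillo, Grippo: Exact penalty functions in constrained optimization. SIAM J. Control Optim. 27 (1989), 1333–1360.

[D16] Dolgopolik: Smooth exact penalty functions: a general approach. Optim. Lett. 10 (2016), 635–648; arXiv:1801.06567.

[G11] Gfrerer: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. 21 (2011), 1439–1474.

[GO16a] Gfrerer, Outrata: On stability and sensitivity of constraint and variational systems. Talk at EUROPT 2016, Warsaw.

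[GO16b] Gfrerer, Outrata: On Lipschitzian properties of implicit multifunctions. SIAM J. Optim. 26 (2016), 2160–2189; arXiv:1611.08260.

[HN03] Huyer, Neumaier: A new exact penalty function. SIAM J. Optim. 13 (2003), 1141–1158.

[I16] Ioffe: Metric regularity – a survey. Part 1. Theory. J. Aust. Math. Soc. 101 (2016), 188–243.

[McS73] McShane: The Lagrange multiplier rule. Amer. Math. Monthly 80 (1973), 922–925.

[RW98] Rockafellar, Wets: Variational Analysis. Springer 1998.
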